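# Selective Sampling from Anonymous Teachers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study selective sampling by *secret ballot*. In the multiple teacher model of Dekel, Gentile and Sridharan [3, 4], a learner classifies a stream of instances in $\mathbb{R}^d$ and may buy noisy labels from $K$ linear teachers. It must follow the average opinion of the teachers who are most confident about the current instance. This target is unchanged if the teachers are renamed. The algorithms of [3, 4] nevertheless depend on names, since they fit one weight vector to each teacher. What does it cost to do without the names? We suppose that a query returns only the number of positive votes, as when a labeling service releases vote counts and protects the identity of its workers.

With two teachers the names are not needed, because the target has the sign of the expected vote total. With three, the margins $(2,-1,-1)/4$ and $(-2,1,1)/4$ give totals with the same mean and variance, although their most confident teachers disagree.

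We show that anonymity raises the *exponent of the dimension* in the number of queries. Assume that teachers vote independently, and that the correct prediction on each round would survive a change of $\epsilon$ in every margin. With named teachers, $\tilde O(d^2/\epsilon^2)$ rounds of queries then suffice [4, 11]. For anonymous teachers we prove the following, ignoring logarithms of the horizon and factors that do not depend on $d$.

- For fixed $\epsilon\le 1/4000$ and confidence threshold $\tau\le1/4$, the optimal sum of regret and number of ballots is $d^{\Theta(\log K)}$. The upper bound holds against an adaptive adversary, and its regret is only linear in $d$. The lower bound holds even if teachers anonymously report their exact margins.
- For $\epsilon\le 1/(100\sqrt K)$, $\tau\le 1/4$ and large $K$, the exponent is $\Omega(K^{1/5})$.
- If the learner may first hold ballots on $d^2$ fixed test instances, the exponent is at most $3$ for all $K$ and $\epsilon$.

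We count queries only, and our algorithm is not computationally efficient.

We know of no earlier treatment of this question. The closest work is [11], which bounds selective sampling from above by the eluder dimension [10] and from below by the star number (see also [8]). We use the same version space query rule, the same kind of hardness parameter, and the same kind of star argument. What has to be determined is how large these quantities are for *unordered* tuples of linear functions, where direct linearization gives only $O(d^K)$.

On a single instance the vote count has a Poisson binomial law, whose parameters are studied in [5, 7]. Our Lemma 1 is a moment comparison in that tradition, and we claim no novelty for its method. Shuffled regression [9] hides which instance a label belongs to, whereas we hide which teacher gave it. An exponent of order $\log K$ also occurs, for a different problem, in mixtures of subcubes [2].

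Our main technical contribution is the lower bound. It builds a crowd of lukewarm teachers that exactly masks a few specialists on every instance except the one where they should be followed. Its first step is a known pigeonhole construction from discrete tomography [1].

## 2 The anonymous teacher case: setting, algorithm and results

A *panel* is a $K\times d$ matrix, $K\ge2$, whose rows have norm at most $W\geq 1$. The true panel $U$ is unknown. On round $t=1,\dots,T$ an adversary, who sees the whole past, picks $x_t$ with $\|x_t\|\le1$ such that the margin vector $a_t=Ux_t$ lies in $[-1,1]^K$. The model of [3] is the case $W=1$. Teacher $j$ has a vote $y_{j,t}\in\{-1,+1\}$ with mean $a_{t,j}$, and we assume that the votes are independent given $x_t$ and the past. The learner predicts $\hat y_t\in\{-1,+1\}$ and decides whether to hold a ballot ($Z_t=1$) or not ($Z_t=0$). A ballot reveals only the *tally* $S_t=\sum_jy_{j,t}$.

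Fix $\tau\in[0,1]$. Teacher $j$ is *confident* in $a\in\mathbb{R}^K$ if $|a_j|\ge\|a\|_\infty-\tau$. Let $\mu(a)$ be the average of the confident entries, and let the *verdict* $v(a)$ be its sign, with $\mathrm{sgn}(0)=+1$. The regret of [3] and the number of ballots are
$$R_T=\sum_{t=1}^T|\mu(a_t)|\,\mathbb 1\{\hat y_t\ne v(a_t)\},\qquad N_T=\sum_{t=1}^TZ_t .$$
Call $a$ *$\epsilon$-clear* if $\mu(a)\mu(b)>0$ for every $b\in\mathbb R^K$ with $\|b-a\|_\infty\le\epsilon$. Let $T_\epsilon$ count the rounds on which $a_t$ is not $\epsilon$-clear. For a single teacher this is the $T_\epsilon$ of [3].

Write $P_b$ for the law of the tally under margins $b$, clipped to $[-1,1]$ if necessary.

---

**Algorithm 1** Secret Ballot Sampler

Set $\beta=4Kd\log(3W(T+1))+8\log(1/\delta)$. For $t=1,\dots,T$:

1. Receive $x_t$. Let $\hat P_t$ be the average of $P_{Vx_t}$ over all panels $V$, with density proportional to $\prod_{s<t:Z_s=1}P_{Vx_s}(S_s)$.
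2. Let $\mathcal V_t$ be the set of panels $V$ such that $Vx_s\in[-1,1]^K$ for all $s\le t$, and $\sum_{s<t}Z_s\|P_{Vx_s}-\hat P_s\|_1^2\le\beta$.
3. If $v(Vx_t)$ takes exactly one value over $V\in\mathcal V_t$, predict it and set $Z_t=0$.
4. Otherwise predict $v(b)$, where $b\in[-1,1]^K$ minimizes $\|P_b-\hat P_t\|_1$, and hold a ballot.

---

Below, $c,C,C_0$ are positive absolute constants, and
$$\kappa=\min\Big\{K,\ \Big\lceil C_0\,\frac{\sqrt{\tau+\epsilon}}{\epsilon}\,\log K\Big\rceil\Big\},\qquad \eta=\frac1{8K^2}\Big(\frac{\epsilon}{6K}\Big)^{\kappa},\qquad \Lambda=\Big(\frac{KW}{\epsilon}\Big)^{C\kappa}.$$

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies, for all $\epsilon\in(0,1/2]$ simultaneously,*
$$R_T\le T_\epsilon+\Lambda\, d\log(3T/\delta),\qquad N_T\le T_\epsilon+\Lambda\, d^{\kappa+1}\log^2(3T/\delta).$$

Let $e_i$ be the $i$-th elementary symmetric polynomial in $K$ variables, and put $\phi_i=e_i/\binom Ki$. Evaluated at the votes, $\phi_i$ is a function of the tally with values in $[-1,1]$. By independence, its mean is $\phi_i$ evaluated at the margins. Hence
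$$|\phi_i(a)-\phi_i(b)|\le\|P_a-P_b\|_1\qquad\text{for } a,b\in[-1,1]^K.\tag{1}$$
The first lemma shows that $\kappa$ of these statistics determine the verdict.

**Lemma 1.** *Let $a,b\in[-1,1]^K$. If $a$ is $\epsilon$-clear and $|\phi_i(a)-\phi_i(b)|\le\eta$ for all $i\le\kappa$, then $v(b)=v(a)$.*

*Proof.* We may sort both vectors in decreasing order.

Suppose first that $\kappa=K$. Take the union of the open discs of radius $\epsilon/(2K)$ around the $a_j$. On its boundary,
$$\Big|\prod_j(z-a_j)-\prod_j(z-b_j)\Big|\le3^K\eta<\Big(\frac{\epsilon}{2K}\Big)^K\le\Big|\prod_j(z-a_j)\Big|.$$
By Rouché's theorem, each component contains equally many entries of $a$ and of $b$. Components have diameter at most $\epsilon$, so $\|a-b\|_\infty\le\epsilon$ and we are done.

Now let $\kappa<K$. Put $M=\max\{\|a\|_\infty,\|b\|_\infty\}$. Clearness gives $M>\epsilon$, since $\mu(0)=0$. Write $a_j=M\cos\psi_j$ and $b_j=M\cos\psi'_j$ with angles in $[0,\pi]$.

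Let $D_i=K^{-i}|\sum_j(a_j^i-b_j^i)|$. On $[-1,1]^K$ we have $|e_l|\le K^l$, and power sums are at most $K$ in absolute value. Newton's identities therefore give $D_i\le2K\eta+\sum_{l<i}D_l$, so $D_i\le2^iK\eta$ for $i\le\kappa$. The coefficients of the $i$-th Chebyshev polynomial have absolute sum at most $3^i$. Thus
$$\Big|\sum_j(\cos i\psi_j-\cos i\psi_j')\Big|\le(6K/\epsilon)^\kappa K\eta=\frac1{8K}\qquad(i\le\kappa).\tag{2}$$

Set $\rho=\sqrt{\tau+\epsilon}$ and $\gamma=\epsilon/(4\rho)$. We claim that $|\psi_j-\psi'_j|\le\gamma$ for all $j$. Let $m=\lceil8\pi/\gamma\rceil$ and $\nu=\lceil\log_2K\rceil+4$. Let $J$ be the probability density on the circle proportional to
$$\Big(\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\Big)^{2\nu}.$$
It is a cosine polynomial of degree $\nu(m-1)$, which is at most $\kappa$ for large enough $C_0$. The ratio in parentheses is at least $1/2$ for $|\omega|\le1/m$, and at most $\pi/(m|\omega|)$ in absolute value for $|\omega|\le\pi$. Integrating, $J$ has mass at most $4\pi4^{-\nu}\le1/(8K)$ outside $[-\gamma/2,\gamma/2]$.

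Suppose that $\psi'_j>\psi_j+\gamma$. Let $f$ be the convolution of $J$ with the indicator of $\{|\omega|\le\psi_j+\gamma/2\}$. Then $0\le f\le1$, with $f(\psi_l)\ge1-1/(8K)$ for $l\le j$ and $f(\psi'_l)\le1/(8K)$ for $l\ge j$. So $\sum_l(f(\psi_l)-f(\psi_l'))\ge3/4$. But the cosine coefficients of $f$ are at most $2$ in absolute value, so (2) bounds this sum by $1/4$. The case $\psi_j>\psi_j'+\gamma$ is symmetric, and the claim follows.

Let $s_j=\sqrt{M-|a_j|}$ and $s_j'=\sqrt{M-|b_j|}$. The map $\psi\mapsto\sqrt{M(1-|\cos\psi|)}$ is $1$-Lipschitz, so $|s_j-s'_j|\le\gamma$. In particular $\|b\|_\infty\ge M-\gamma^2\ge M-\epsilon$. There are two kinds of indices.

- If $s_j\le2\rho$, then $|a_j-b_j|\le\gamma M\sin\psi_j+\gamma^2/2\le\sqrt2\,s_j\gamma+\gamma^2/2\le\epsilon$.
- If $s_j>2\rho$, then $s'_j>\rho$, so both $|a_j|$ and $|b_j|$ are below $M-\tau-\epsilon\le\|b\|_\infty-\tau$.

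Replacing $b_j$ by $a_j$ at indices of the second kind leaves $\mu(b)$ unchanged and produces a vector within $\epsilon$ of $a$. ∎

The next two lemmas are standard (compare [6] and [10], respectively). We include their short proofs.

**Lemma 2.** *With probability at least $1-\delta$, $\sum_{t\le T}Z_t\|P_{a_t}-\hat P_t\|_1^2\le\beta$. This holds for any rule that chooses $Z_t$ before seeing $S_t$.*

*Proof.* Let $\lambda=1/(T+1)$. The panels $(1-\lambda)U+\lambda E$, where the rows of $E$ have norm at most $1$, form a fraction $(\lambda/W)^{Kd}$ of all panels. Each gives every vote at least $1-\lambda$ times its true probability. The product of the $\hat P_t(S_t)$ over ballots telescopes to the average likelihood, so
$$\prod_{t:Z_t=1}\frac{\hat P_t(S_t)}{P_{a_t}(S_t)}\ge(\lambda/W)^{Kd}e^{-K}.$$
Let $h_t=1-\sum_s(\hat P_t(s)P_{a_t}(s))^{1/2}$. Since $(1-h)e^h\le1$, the product $\prod_{t:Z_t=1}e^{h_t}(\hat P_t(S_t)/P_{a_t}(S_t))^{1/2}$ has expectation at most $1$. By Markov's inequality, $\sum_tZ_th_t\le\beta/8$ with probability at least $1-\delta$. Finally, $\|P_{a_t}-\hat P_t\|_1^2\le8h_t$ by Cauchy–Schwarz. ∎

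**Lemma 3.** *For $t\le N$, let $\xi_t,w_t\in\mathbb R^D$ satisfy $\|\xi_t\|\le1$, $|w_t^\top\xi_t|\ge\eta'$ and $\|w_t\|^2+\sum_{s<t}(w_t^\top\xi_s)^2\le\Gamma$. Then $N\le2\Gamma D\log(1+N)/\eta'^2$.*

*Proof.* Let $A_t=I+\sum_{s<t}\xi_s\xi_s^\top$. By Cauchy–Schwarz,
$$\eta'^2/\Gamma\le\xi_t^\top A_t^{-1}\xi_t\le2\log(1+\xi_t^\top A_t^{-1}\xi_t).$$
The right side sums to $2\log\det A_{N+1}\le2D\log(1+N)$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 2. Then $U\in\mathcal V_t$ for all $t$, so there are no mistakes on rounds without a ballot. By Lemma 1 and (1), a mistake on an $\epsilon$-clear round implies
$$\eta<\|P_b-P_{a_t}\|_1\le2\|\hat P_t-P_{a_t}\|_1 .$$
There are at most $4\beta/\eta^2$ such rounds, which proves the regret bound.

Every $V\in\mathcal V_t$ satisfies
$$\sum_{s<t}Z_s\|P_{Vx_s}-P_{Ux_s}\|_1^2\le4\beta.\tag{3}$$
If a ballot is held on an $\epsilon$-clear round $t$, then some $V\in\mathcal V_t$ has the wrong verdict. By Lemma 1, $|\phi_i(Vx_t)-\phi_i(Ux_t)|>\eta$ for some $i\le\kappa$. Charge the round to this $i$.

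We can write $\phi_i(Vx)-\phi_i(Ux)=w^\top x^{\otimes i}$ with $\|w\|\le2W^i$. Apply Lemma 3 to the rounds charged to $i$, using (1) and (3). There are at most $8(\beta+W^{2i})d^i\log(1+T)/\eta^2$ of them. Summing over $i\le\kappa$ proves the bound on $N_T$. ∎

## 3 The lower bound: construction and results

We now give the learner more power. It may be randomized, it knows the whole instance sequence, and it may hold a ballot on any member of that sequence at any time. A ballot reveals the *exact multiset of margins*, from which a tally can be simulated.

**Theorem 2.** *Let $\tau\le1/4$. Let $g,B\ge1$ be integers such that*
$$K\ge(3000g^5)^{2B-1},\qquad 4000\,\epsilon\le\min\{g^{-2},\,Wg^{-5/2}\}.$$
*Put $k=gB$, assume $d\ge20480k$, and let $Q=\lfloor(d/(20480k))^k\rfloor$. For every $T$ there is a fixed instance sequence with the following property. For every learner, some panel has $T_\epsilon=0$ and*
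$$\mathbb E N_T\ge Q/2\qquad\text{or}\qquad \mathbb ER_T\ge\lfloor T/Q\rfloor/64 .$$

To compare the two theorems, fix $K,\epsilon,\tau,W$. Define the *dimension exponent* $\alpha$ as the infimum of those $\alpha'$ for which the following holds with some constant $A$. For all $d$ and $T$, some learner guarantees $\mathbb E[R_T+N_T]\le Ad^{\alpha'}\log^A(3T)$ against every panel and adversary that produce only $\epsilon$-clear rounds. With named teachers the exponent is at most $2$.

**Corollary 1.** *Let $\tau\le1/4$, $\epsilon\le1/4000$ and $K\ge3000$.*

1. *For $W=1$, we have $c\log K\le\alpha\le C\epsilon^{-1}\sqrt{\tau+\epsilon}\,\log K$. Thus $\alpha=\Theta(\log K)$ for fixed $\epsilon$.*
2. *For $W=1$ and $K\ge\epsilon^{-3}$, we have $\alpha\ge c\,\epsilon^{-2/5}\log K/\log(1/\epsilon)$.*
3. *For $W=1$ and $\epsilon\le1/(100\sqrt K)$, we have $cK^{1/5}\le\alpha\le K+1$.*
4. *For $W\ge\epsilon^{-1/4}$, $\tau\le\epsilon$ and $K\ge\epsilon^{-3}$, we have*
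$$\frac{c\log K}{\sqrt\epsilon\,\log(1/\epsilon)}\le\alpha\le\frac{C\log K}{\sqrt\epsilon}.$$

*Proof.* Theorem 1 with $\delta=1/(2T)$ gives $\alpha\le\kappa+1$. Theorem 2 with $T=Q^2$ and $d\to\infty$ gives $\alpha\ge gB$. In the four cases take $g$ to be, respectively,
$$1,\qquad\lfloor(4000\epsilon)^{-2/5}\rfloor,\qquad\lfloor(K/3000)^{1/5}\rfloor,\qquad\lfloor(4000\epsilon)^{-1/2}\rfloor,$$
and take $B$ as large as allowed. In cases 2 and 4 we have $3000g^5\le\epsilon^{-3}$, so $B\ge\log K/(9\log(1/\epsilon))$. ∎

We do not determine the dependence on $\epsilon$ when $W=1$, nor the power of $K$ in case 3.

A small example shows the idea of the construction. Consider these four affine functions of two bits:
$$z_1+z_2,\qquad0,\qquad1-z_1,\qquad1-z_2.$$
Their values form the multiset $\{0,0,1,1\}$, except at $z=(1,1)$, where the first function rises to $2$. Here $z_l$ indicates whether the instance has the $l$-th feature of a hidden specialty. We need the multiset to stay constant whenever fewer than $k$ features are present, while keeping both the number of teachers and their norms small.

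We first describe the margin vectors that we will use. Put $\theta=1/2-\tau\ge1/4$.

**Lemma 4.** *Let $\epsilon\le1/4000$. Suppose that $a$ has one entry equal to $-1/2$ (the skeptic), either no entries or at least three equal to $\theta+4\epsilon$ (the specialists), and all other entries in $[0,\theta-4\epsilon]$ (the crowd). Then $a$ is $\epsilon$-clear. Moreover $\mu(a)=-1/2$ without specialists, and $\mu(a)\ge1/16$ with them.*

*Proof.* Let $\|b-a\|_\infty\le\epsilon$, and let $\lambda=\|b\|_\infty-\tau$ be the confidence cutoff. The skeptic forces $\lambda\ge\theta-\epsilon$, so nobody in the crowd is confident. This settles the case without specialists.

Suppose there are specialists. If the skeptic is not confident, then $\mu(b)\ge1/4$. If the skeptic is confident, then $\lambda\le\theta+\tau+\epsilon$. We also have $\lambda\le\max\{\theta+\epsilon,\theta+5\epsilon-\tau\}$. One of these two bounds is at most $\theta+3\epsilon$, so all $s\ge3$ specialists are confident. Hence $\mu(b)\ge(s/4-1/2)/(s+1)\ge1/16$. ∎

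*Proof of Theorem 2.* We write $|z|$ for the number of ones in a bit vector $z$.

**Step 1: lines that cancel.** Consider the $16g^3$ lines $\ell(m)=c_0+c_1m$ with integers $0\le c_0<4g^2$ and $0\le c_1<4g$. For $m\in\{0,\dots,g-1\}$, the points $(m,\ell(m))$ lie in a grid of $8g^3$ points. Each grid point is on at most $4g$ lines.

Give each line a weight in $\{0,\dots,5g-1\}$, and record the total weight through each grid point. There are $(25g^2)^{8g^3}$ weightings and at most $(20g^2)^{8g^3}$ records, so two weightings have the same record. Their difference is a nonzero integer vector $(f_\ell)$ such that, for a formal variable $X$,
$$\sum_\ell f_\ell X^{\ell(m)}=0\qquad(m=0,\dots,g-1).\tag{4}$$

Keep only the lines with $f_\ell\ne0$. Their upper envelope has fewer than $4g$ corners. So at some integer $r\in[g,5g]$ a unique line $\ell^*$ is highest. Multiplying $f$ by $3$ or $-3$, we get $f_{\ell^*}\ge3$ and $\sum_\ell|f_\ell|\le240g^4$. Since the coefficients of the lines are nonnegative integers,
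$$\ell^*(r)\le24g^2,\qquad 0\le\ell(m)\le\ell^*(r)-\mathbb 1\{\ell\ne\ell^*\}\quad(0\le m\le r).\tag{5}$$

**Step 2: many blocks.** Let $L=2B-1$ and $D=Lr$, so $k\le D\le10k$. Split $z\in\{0,1\}^D$ into blocks $z^1,\dots,z^L$ of length $r$. Define
$$F_i=\sum_\ell f_\ell X^{\ell(|z^i|)},\qquad G_i=-\sum_{\ell\ne\ell^*}f_\ell X^{\ell(|z^i|)},\qquad h^*(z)=\sum_{i=1}^L\ell^*(|z^i|).$$
If $|z|<k$, then fewer than $B$ blocks have $|z^i|\ge g$. By (4), fewer than $B$ of the $F_i$ are nonzero. Therefore
$$f_{\ell^*}^L\,X^{h^*(z)}=\prod_{i=1}^L(F_i+G_i)=\sum_{I\subseteq[L],\,|I|<B}\ \prod_{i\in I}F_i\prod_{i\notin I}G_i\qquad(|z|<k).\tag{6}$$

Expand the right side, without cancelling, into at most $(480g^4)^L$ terms $\pm X^{h(z)}$. Each exponent has the form $h(z)=\sum_i\ell_i(|z^i|)$, where at least $B$ of the lines $\ell_i$ differ from $\ell^*$. Let $\mathcal H^+$ and $\mathcal H^-$ list the exponents of the positive and negative terms. Let $\mathcal H^*$ list $f_{\ell^*}^L\ge3$ copies of $h^*$. Identity (6) says that, when $|z|<k$, the lists $\mathcal H^*\cup\mathcal H^-$ and $\mathcal H^+$ take the same multiset of values.

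**Step 3: making the multiset constant.** For $\zeta\in\{0,1\}^r$ define the affine functions
$$\pi_0(\zeta)=|\zeta|,\qquad\pi_l(\zeta)=\zeta_1+\dots+\zeta_{l-1}+(r+1-l)(1-\zeta_l)\quad(1\le l\le r).$$
If $\zeta_l=1$, then $\pi_l$ is the number of earlier ones. If $\zeta_l=0$, then $\pi_l$ is $r$ minus the number of earlier zeros. So the ones receive the values $0,\dots,|\zeta|-1$, and the zeros receive $r,\dots,|\zeta|+1$. Hence $(\pi_0(\zeta),\dots,\pi_r(\zeta))$ is a permutation of $(0,\dots,r)$ for every $\zeta$. (This is the classical encoding of unimodal permutations by subsets.)

For each $h=\sum_i\ell_i(|z^i|)$ in $\mathcal H^+$ and each nonzero $(l_1,\dots,l_L)\in\{0,\dots,r\}^L$, form the *companion* $\sum_i\ell_i(\pi_{l_i}(z^i))$. The zero tuple would give $h$ itself. Thus $h$ and its companions take the values $\sum_i\ell_i(m_i)$, once for each $(m_i)\in\{0,\dots,r\}^L$, whatever $z$ is.

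Let $\mathcal H$ consist of $\mathcal H^*$, $\mathcal H^-$ and all companions. Put $H=L\ell^*(r)\le48Bg^2$. By Step 2 and (5), this list of affine functions has the following properties.

- For all $|z|<k$, its values form the same multiset $\mathcal M$, contained in $[0,H-B]$.
- At $z=(1,\dots,1)$, the members of $\mathcal H^*$ equal $H$ and all others lie in $[0,H-B]$.
- Its length is $|\mathcal H^+|(r+1)^L\le(2880g^5)^L<K$.
- In each block, the coefficient vector of each member has norm at most $4gr$, because the coefficients of every $\pi_l$ have absolute sum $r$.

**Step 4: instances and teachers.** Let $q=\lfloor(d-1)/D\rfloor\ge d/(20k)$. A word in $[q]^D$ agrees in $k$ or more positions with at most $2^Dq^{D-k}$ words. Greedy selection thus gives at least $q^k2^{-D}\ge(q/1024)^k\ge Q$ words that pairwise agree in fewer than $k$ positions. Keep $Q$ of them.

Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{l,s}$ in $\mathbb R^d$, for $l\in[D]$ and $s\in[q]$. Associate with the word $\sigma$ the unit vector
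$$x^\sigma=\frac{\mathbf e_0}{\sqrt2}+\frac1{\sqrt{2D}}\sum_{l=1}^D\mathbf e_{l,\sigma_l}.$$
The instance sequence cycles through these $Q$ vectors.

Convert values to margins by $\Delta(s)=\theta+4\epsilon-8\epsilon(H-s)/B$. Then $\Delta(H)=\theta+4\epsilon$. Since $8\epsilon H/B\le384\epsilon g^2<1/4$, the map $\Delta$ sends $[0,H-B]$ into $[0,\theta-4\epsilon]$.

For each word $\omega$ we build a panel $U^\omega$. For $h\in\mathcal H$ write $\Delta(h(z))=w_0+\sum_lw_lz_l$, where $0\le w_0\le0.501$, and include the teacher
$$u=\sqrt2\,w_0\,\mathbf e_0+\sqrt{2D}\sum_{l=1}^Dw_l\,\mathbf e_{l,\omega_l}.$$
Then $u^\top x^\sigma=\Delta(h(z))$, where $z_l=\mathbb 1\{\sigma_l=\omega_l\}$. The norm constraint holds because
$$\|u\|^2\le0.51+2D\,(8\epsilon/B)^2L(4gr)^2\le0.51+8192\,\epsilon^2g^2r^3\le0.51+0.064\,W^2\le W^2.$$
Add the skeptic $-\mathbf e_0/\sqrt2$, and pad with zero vectors to obtain $K$ teachers.

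Also define a null panel $U^0$. It consists of the teachers $\sqrt2\,\Delta(s)\mathbf e_0$ for $s\in\mathcal M$, together with the same skeptic and padding.

By Lemma 4, every instance is $\epsilon$-clear under all these panels. For $\sigma\ne\omega$, the panels $U^0$ and $U^\omega$ give the same multiset of margins on $x^\sigma$. On $x^\omega$ they have opposite verdicts, and a mistake costs at least $1/16$ under either.

**Step 5: the learner must search.** Suppose that $\mathbb EN_T<Q/2$ under $U^0$. Then for some $\omega$, with probability at least $1/2$ under $U^0$, no ballot is ever held on $x^\omega$. Run the learner with the same random choices under $U^0$ and $U^\omega$. On this event its predictions in the two runs coincide. Each occurrence of $x^\omega$ then costs at least $1/16$ in one of the runs. The two expected regrets therefore sum to at least $\lfloor T/Q\rfloor/32$. ∎

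## 4 The case of test instances: setting and results

The lower bound confines ballots to instances that occur in the stream. We now allow the learner to begin with ballots on $d^2$ fixed *test instances*: the coordinate vectors $\mathbf e_i$, and the vectors $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$ for $i<j$. As in Section 2, ballots reveal only tallies, and the stream is chosen by an adaptive adversary. The tests locate the subspace spanned by the teachers, which has dimension at most $K$.

**Theorem 3.** *Let $W=1$, and let $\epsilon\in(0,1/2]$, $T$ and $\delta$ be given. There is a learner using the test instances that, with probability at least $1-\delta$, satisfies*
$$R_T\le T_\epsilon+\Lambda\,d\log(3T/\delta),\qquad N_T\le T_\epsilon+\Lambda\,d^3\log^3(3T/\delta),$$
*where $N_T$ includes the test ballots.*

*Proof.* Define $\beta$ with horizon $2T$, and define $\chi>0$ and $n$ by
$$\chi^2=\frac{\eta^2}{32K^{\kappa+2}\log(1+T)},\qquad n=\lceil36K^4\beta/\chi^4\rceil.$$
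For large enough $C$ we have $nd^2\le\frac12\Lambda d^3\log^3(3T/\delta)$. If $nd^2>T$, Algorithm 1 already meets both bounds. Otherwise run it with horizon $2T$, beginning with $n$ forced ballots on each test instance. Lemma 2, inequality (3) and the regret argument apply as before.

Let $V\in\mathcal V_t$ after the tests, and put $M=V^\top V-U^\top U$. Since $\|a\|^2=K^2\phi_1(a)^2-K(K-1)\phi_2(a)$, inequality (1) gives
$$|x^\top Mx|\le3K^2\|P_{Vx}-P_{Ux}\|_1\qquad(\|x\|\le1).$$
The sum of $(x^\top Mx)^2$ over the test instances is at least $\|M\|_F^2$. So (3) gives $n\|M\|_F^2\le36K^4\beta$, and hence $\|M\|_F\le\chi^2$.

Let $\Pi$ be the projection onto the row space of $U$. For $\|x\|\le1$ and $x'=x-\Pi x$, we have $\|Vx'\|^2=x'^\top Mx'\le\chi^2$. It follows that
$$|\phi_i(Vx)-\phi_i(V\Pi x)|\le K\chi\le\eta/2.$$
Moreover $\phi_i(V\Pi x)-\phi_i(Ux)$ is a linear function of $(\Pi x)^{\otimes i}$ with norm at most $2$. These tensors lie in a space of dimension at most $K^i$.

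Charge ballots on $\epsilon$-clear rounds as in Theorem 1, and let $N$ be the number charged to $i$. Apply Lemma 3 to these rounds with $\xi_t=(\Pi x_t)^{\otimes i}$, $\eta'=\eta/2$ and $\Gamma=4+8\beta+2NK^2\chi^2$. By the choice of $\chi$,
$$N\le\frac{8(4+8\beta)K^\kappa\log(1+T)}{\eta^2}+\frac N2 .$$
Summing over $i\le\kappa$, and adding the test ballots and the $T_\epsilon$ rounds that are not clear, completes the proof. ∎
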